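# A SHORT PROOF OF UNIFORM CONSISTENCY FOR THE GENERAL LINEAR CLASS OF PRECISION MATRIX ESTIMATORS

Claude

*Autonomous unpublished manuscript*

KEYWORDS: Precision matrix estimation, hidden factors, orthogonal projection, uniform consistency.

## 1. INTRODUCTION

In this paper, we give a short and self-contained proof of the main theorem (Theorem 2) of Caner, Capponi, Stojnic, and Dinh (n.d.), CCSD from now on. That theorem concerns $p$ outcomes driven by $K$ hidden factors. Each outcome is regressed on linear combinations of the others, and each regression supplies one row of an estimated precision matrix. The theorem bounds the largest Euclidean error among the rows. Our proof uses only part of its assumptions and gives a sharper rate.

We start from the fact that these assumptions force the factor part of each individual outcome to be small. It follows that the true row and the estimated row are both close to the same row of a diagonal matrix, the inverse error covariance. On the sample side, a single quantity, the length of the vector of fitted values, controls both the diagonal and the off-diagonal entries.

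The statement in CCSD needs one correction. It allows any data-dependent matrix $\hat B$ to form the linear combinations, and in that generality it is false, as we show by an example. The revised version, Caner, Capponi, Daniele, and Stojnic (2026), requires $\hat B$ to have orthonormal columns up to a scalar. We prove the theorem for all such matrices and for all deterministic ones. For the remaining matrices we give a necessary and sufficient condition for its conclusion.

Our proof differs from that of CCSD in three ways. First, they derive partitioned-inverse and Woodbury formulas for the precision matrix, while we read off one column of $\Theta\Sigma=I_p$. Second, they prove a separate theorem for the regression coefficients through a bias decomposition, and then treat the diagonal by expanding the sample moments into seven terms. We need neither step. Third, they import concentration results for quadratic forms, sample covariance matrices, and subexponential sums. We use Markov's inequality and two short moment computations, both given in full. The 2026 revision keeps the sequence of coefficient, diagonal, and row theorems and the same rate, and assumes that $p$ is at most polynomial in $n$. We know of no other proof.

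Several ingredients come from earlier work. The regression estimators, their complexity and signal measures, and the conditioning on the regressors are those of Bing et al. (2021). The near-diagonality of the precision matrix in a large factor model goes back to Guttman (1940, 1953); see also Waldorp and Marsman (2020). Caner et al. (2026, Remark 4 after Theorem 3) note that their rate condition can imply weak loadings. Lemma 1(i) is a quantitative form of that observation, and we claim no priority for it. Lemma A.1 is standard: it uses the Gaussian averaging device of Hsu et al. (2012) and the usual proof of Bernstein's inequality. Our contribution is the reduction of the theorem to these facts.

We end this section with notation. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The Moore–Penrose inverse of $M$ is $M^+$, its $k$th largest eigenvalue is $\lambda_k(M)$, and $e_j$ is the $j$th coordinate vector. Positive constants $c,C$ do not depend on $n$ or $j$ and may change between lines. For a possibly random $b_n$, the statement $Z_n=O_p(b_n)$ means $\lim_{M\to\infty}\limsup_nP(|Z_n|>Mb_n)=0$. We write wpa1 for "with probability approaching one".

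## 2. MODEL

The $n\times p$ matrix of outcomes and its $j$th column are

$$Y=FA'+U,\qquad y_j=Fa_j+u_j. \tag{1}$$

Here $F:n\times K$ has rows $f_t'$, the nonrandom matrix $A:p\times K$ has rows $a_j'$, and $u_j=(u_{j1},\dots,u_{jn})'$. Both $p$ and $K$ may depend on $n$. Deleting outcome $j$ gives $Y_{-j}=FA_{-j}'+U_{-j}$. The rows of $Y_{-j}$ and $U_{-j}$ are $Y_{-jt}'$ and $U_{-jt}'$.

Put $\Sigma_f:=\operatorname{var}(f_t)$, $\sigma_j^2:=\operatorname{var}(u_{jt})$, and $\Sigma_{U,-j}:=\operatorname{var}(U_{-jt})$. Let $\Sigma$ be the covariance matrix of a row of $Y$, let $\Theta:=\Sigma^{-1}$, and let $\Theta_j:=\Theta e_j$.

### 2.1. *Assumptions*

We keep the numbering of CCSD and list only what the proof uses. Assumption 5 involves the estimator and is stated in Section 3.

ASSUMPTION 1: *The rows of $(F,U)$ are iid and $Eu_{jt}=0$. For each $j$, the variables $f_t,u_{jt},U_{-jt}$ are mutually independent.*

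ASSUMPTION 2: *For each $j$, $c\le\sigma_j^2\le C$.*

As CCSD point out, Assumption 1 makes the error covariance diagonal. With $\bar A:=A\Sigma_f^{1/2}$, whose rows we call $\bar a_j'$, we therefore have

$$\Sigma=\bar A\bar A'+D,\qquad D:=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2). \tag{2}$$

In particular, their noise levels $\delta_n:=\min_j\|\Sigma_{U,-j}\|$ and $r_n:=\max_j\|\Sigma_{U,-j}\|$ lie in $[c,C]$.

ASSUMPTION 3: *The matrix $\Sigma_f$ and each $A_{-j}$ have rank $K\ge1$, and $p>K+1$.*

ASSUMPTION 4: *(i). For a constant $\gamma>0$ and all real $x$, $Ee^{xu_{jt}}\le e^{\gamma^2x^2/2}$. (ii). $E\|\Sigma_f^{-1/2}f_t\|^2\le CK$.*

CCSD take $\Sigma_f^{-1/2}f_t$ to be subgaussian with second moment $I_K$, which gives (ii). We do not need the factors to be subgaussian or centered.

The signal-to-noise ratio and the size of the cross covariances are

$$\bar\xi:=\min_j\frac{\lambda_K(A_{-j}\Sigma_fA_{-j}')}{\|\Sigma_{U,-j}\|},\qquad d_{2n}:=\max_j\|A_{-j}\Sigma_fa_j\|. \tag{3}$$

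Both are positive by Assumption 3.

## 3. THE LINEAR CLASS OF ESTIMATORS

The following lemma is all that we need to know about the target.

LEMMA 1: *Under Assumptions 1–3, for $j=1,\dots,p$,*

*(i).* $\|\bar a_j\|\le Cd_{2n}/\sqrt{\bar\xi}$.

*(ii).* $\|\Theta_j-e_j/\sigma_j^2\|\le C\|\bar a_j\|$.

For each $j$, let $\hat B_j$ be a matrix with $p-1$ rows that is a measurable, possibly constant, function of $Y_{-j}$. The estimator of CCSD is

$$\tilde\alpha_j:=\hat B_j(Y_{-j}\hat B_j)^+y_j,\qquad \tilde\tau_j^2:=\frac{y_j'(y_j-Y_{-j}\tilde\alpha_j)}{n}, \tag{4}$$

and $\tilde\Theta_j$ has $j$th entry $1/\tilde\tau_j^2$ and remaining entries $-\tilde\alpha_j/\tilde\tau_j^2$. The proof shows that all $\tilde\tau_j^2$ are positive wpa1.

Let $P_j$ be the orthogonal projection onto the range of $\hat B_j$. Let $\hat r_j$ be the rank of $Y_{-j}P_j$, and let $\sqrt{n\hat\eta_j}$ be its smallest positive singular value, with $\hat\eta_j:=\infty$ if $\hat r_j=0$. Set

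$$\bar r:=\max_j\hat r_j,\qquad\bar\eta:=\min_j\hat\eta_j,\qquad\bar\Psi:=\max_j\|Y_{-j}(I-P_j)\|^2/n.$$

The rate in CCSD is

$$R_n:=K\sqrt{\frac{p\log p}{n}}\,r_{w1}+d_{2n}r_{w2}+\max\left(\frac{K^{3/2}}{\sqrt n},\,K\sqrt{\frac{\max(\log p,\log n)}{n}}\right), \tag{5}$$

where

$$r_{w1}:=\max\left(\sqrt{\frac{\log n+\bar r}{n\bar\eta}},\sqrt{\frac{K}{\bar\xi\delta_n}},\sqrt{\frac{K\bar\Psi}{\bar\xi\bar\eta\delta_n}},\sqrt{\frac{K}{\bar\xi\bar\eta}}\right),\qquad r_{w2}:=\max\left(r_{w1},\sqrt{\frac K{\bar\xi}}\right).$$

Our rate is

$$\rho_n:=\left(\sqrt{\frac pn}+d_{2n}\right)r_{w0}+\sqrt{\frac{\log p}{n}},\qquad r_{w0}:=\max\left(\sqrt{\frac{\log n+\bar r}{n\bar\eta}},\sqrt{\frac K{\bar\xi}},\sqrt{\frac{K}{\bar\xi\bar\eta}}\right). \tag{6}$$

Since $\delta_n\le C$, $K\ge1$, and $\log p\ge1$, we always have

$$\rho_n\le CR_n. \tag{7}$$

ASSUMPTION 5: *$\rho_n=o_p(1)$ and $d_{2n}\ge c$.*

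Assumption 5(ii)–(iii) of CCSD says that $R_n=o_p(1)$ and that the positive sequence $d_{2n}$ is nondecreasing. Hence their Assumptions 1–5 imply ours.

## 4. UNIFORM CONSISTENCY OF THE ROWS

Theorem 2 of CCSD asserts that $\max_j\|\tilde\Theta_j-\Theta_j\|=O_p(R_n)=o_p(1)$ under their Assumptions 1–5 and $r_n/\delta_n\to1$. To treat every $\hat B_j$ at once, define

$$\nu_j:=\tilde\alpha_j-(Y_{-j}P_j)^+y_j. \tag{8}$$

This vector lies in the null space of $Y_{-j}$, so it has no effect on the fitted values.

THEOREM 1: *Let Assumptions 1–5 hold.*

*(i). Suppose that, wpa1, every $\hat B_j$ either has orthonormal columns up to a common scalar or satisfies $\operatorname{rank}(Y_{-j}\hat B_j)=\operatorname{rank}(\hat B_j)$. Then*

$$\max_{1\le j\le p}\|\tilde\Theta_j-\Theta_j\|=O_p(\rho_n)=o_p(1).$$

*In particular, the left side is $O_p(R_n)$.*

*(ii). For arbitrary $\hat B_j$, $\max_j\|\tilde\Theta_j-\Theta_j\|=O_p(R_n)$ if and only if $\max_j\|\nu_j\|=O_p(R_n)$.*

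Remarks. 1. Compared with $R_n$, the rate $\rho_n$ drops the factor $K\sqrt{\log p}$ from the first term, drops $K$ from the last term, and does not involve $\bar\Psi$. We need neither $r_n/\delta_n\to1$ nor a polynomial bound on $p$.

2. Principal components regression and least squares both use orthonormal columns, so part (i) applies to them. Step 2 of the proof shows that Assumption 5 forces $\bar r/n=o_p(1)$. This rules out the interpolating estimator, which CCSD also exclude from their theorem.

3. By Lemma 1 and (A.3), the diagonal estimator $\operatorname{diag}(n/\|y_j\|^2)$ also has row-wise error $O_p(\rho_n)$. Under these assumptions, the row-wise bound therefore does not by itself show a gain from estimating the off-diagonal entries.

The last result concerns the scope of the condition in Theorem 1(i). It is not used in the proof of the theorem.

PROPOSITION 1: *(i). Under Assumptions 1–5, deterministic matrices $\hat B_1,\dots,\hat B_p$ satisfy the condition in Theorem 1(i).*

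*(ii). There are a Gaussian model and data-dependent matrices $\hat B_j$ that satisfy every hypothesis of Theorem 2 of CCSD, and for which $\|\tilde\Theta_1-\Theta_1\|\to\infty$ in probability.*

Remark. In their (A.7) and (A.13), CCSD rely on a pseudoinverse identity from Bing et al. (2021) that amounts to $\nu_j=0$. That identity fails in the example of part (ii).

## APPENDIX A: PROOFS

**Proof of Lemma 1.** (i). Put $\bar A_{-j}:=A_{-j}\Sigma_f^{1/2}$. The smallest eigenvalue of the $K\times K$ matrix $\bar A_{-j}'\bar A_{-j}$ is $\lambda_K(A_{-j}\Sigma_fA_{-j}')\ge c\bar\xi$. Hence

$$c\bar\xi\|\bar a_j\|^2\le\|\bar A_{-j}\bar a_j\|^2\le d_{2n}^2.$$

(ii). By (2), column $j$ of $\Theta\Sigma=I_p$ reads $\sigma_j^2\Theta_j-e_j=-\Theta\bar A\bar a_j$. Also $\|\Theta\bar A\|^2\le1/c$, because

$$\Theta\bar A\bar A'\Theta\preceq\Theta\Sigma\Theta=\Theta\preceq I_p/c.$$

Dividing by $\sigma_j^2\ge c$ gives the claim. **Q.E.D.**

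Let $H_j$ be the orthogonal projection onto the common column space of $Y_{-j}\hat B_j$ and $Y_{-j}P_j$. It has rank $\hat r_j$, and the vector of fitted values is $Y_{-j}\tilde\alpha_j=H_jy_j$. Since $H_j$ is a function of $Y_{-j}$, it is independent of $u_j$.

LEMMA A.1: *Under Assumptions 1, 2, and 4(i), with $p\ge3$ and $(\log p)/n\to0$,*

*(i).* $\max_j\|H_ju_j\|^2=O_p(\bar r+\log p)$.

*(ii).* $\max_j\big|\|u_j\|^2/n-\sigma_j^2\big|=O_p\big(\sqrt{(\log p)/n}\big)$.

**Proof of Lemma A.1.** (i). Let $H$ be a fixed orthogonal projection of rank $r$, and let $g\sim N(0,I_n)$ be independent of $u_j$. Integrating the second expression below over $g$ first, or over $u_j$ first, gives

$$Ee^{\|Hu_j\|^2/(4\gamma^2)}=Ee^{g'Hu_j/(\sqrt2\gamma)}\le Ee^{\|Hg\|^2/4}=2^{r/2}. \tag{A.1}$$

Conditioning the $j$th term on $Y_{-j}$, we get $E\sum_j2^{-\hat r_j/2}e^{\|H_ju_j\|^2/(4\gamma^2)}\le p$. By Markov's inequality, $\max_j\|H_ju_j\|^2\le4\gamma^2(\bar r+\log(p/\epsilon))$ with probability at least $1-\epsilon$.

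(ii). Put $w:=u_{jt}^2-\sigma_j^2$. Taking a coordinate projection in (A.1) gives $Ee^{|w|/(4\gamma^2)}\le C$. Since $Ew=0$ and $e^x\le1+x+x^2e^{|x|}$, we have $Ee^{\pm\lambda w}\le e^{C\lambda^2}$ for $0\le\lambda\le1/(8\gamma^2)$. With $\lambda=\sqrt{(\log p)/n}$ and $n$ large, independence across $t$ yields

$$E\sum_j\exp\left(\lambda\big|\|u_j\|^2-n\sigma_j^2\big|\right)\le2pe^{Cn\lambda^2}=2p^{1+C}.$$

By Markov's inequality, the maximum in (ii) is $O_p((\log p)/(n\lambda))=O_p(\lambda)$. **Q.E.D.**

**Proof of Theorem 1.**

*Step 1. Fitted values.* Put $s_n:=d_{2n}\sqrt{K/\bar\xi}$. By (6),

$$\max\left(s_n,\ s_n/\sqrt{\bar\eta}\right)\le d_{2n}r_{w0}\le\rho_n=o_p(1). \tag{A.2}$$

We have $\|Fa_j\|\le\|F\Sigma_f^{-1/2}\|_F\|\bar a_j\|$ and $E\|F\Sigma_f^{-1/2}\|_F^2\le CnK$. So Lemma 1(i) and Markov's inequality give $\max_j\|Fa_j\|/\sqrt n=O_p(s_n)$. Since $y_j=Fa_j+u_j$, Lemma A.1 and the triangle inequality give

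$$\max_j\big|\|y_j\|^2/n-\sigma_j^2\big|=O_p(\rho_n), \tag{A.3}$$

$$h^2:=\max_j\frac{\|H_jy_j\|^2}{n}=O_p\left(s_n^2+\frac{\bar r+\log p}{n}\right). \tag{A.4}$$

*Step 2. Diagonal entries.* If $\bar r\ge1$, choose $j$ with $\hat r_j=\bar r$. Summing the squared singular values of $Y_{-j}P_j$ and using (A.3),

$$\bar r\bar\eta\le\|Y_{-j}P_j\|_F^2/n\le\|Y\|_F^2/n=O_p(p).$$

Therefore

$$\frac{\bar r}{n}=\sqrt{\frac{\bar r}{n\bar\eta}}\sqrt{\frac{\bar r\bar\eta}{n}}=O_p\left(r_{w0}\sqrt{p/n}\right)=O_p(\rho_n), \tag{A.5}$$

and the final bound is trivial if $\bar r=0$. Thus $h^2=O_p(\rho_n)$. By (4), $n\tilde\tau_j^2=\|y_j\|^2-\|H_jy_j\|^2$, so (A.3) gives $\max_j|\tilde\tau_j^2-\sigma_j^2|=O_p(\rho_n)$. By Assumption 2, all $\tilde\tau_j^2$ lie in $[c/2,2C]$ wpa1, and

$$\max_j|1/\tilde\tau_j^2-1/\sigma_j^2|=O_p(\rho_n). \tag{A.6}$$

*Step 3. Off-diagonal entries.* The matrix $(Y_{-j}P_j)^+$ equals $(Y_{-j}P_j)^+H_j$ and has norm $(n\hat\eta_j)^{-1/2}$. Also $\log p\le\log n+p/n$, so $\bar r+\log p\le(1+p/n)(\bar r+\log n)$ for $n\ge3$. Hence (A.2), (A.4), and $d_{2n}\ge c$ give

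$$\max_j\|(Y_{-j}P_j)^+y_j\|^2\le\frac{h^2}{\bar\eta}=O_p\left(\left(d_{2n}^2+1+\frac pn\right)r_{w0}^2\right)=O_p(\rho_n^2). \tag{A.7}$$

*Step 4. Conclusion.* By Lemma 1 and (A.2), $\max_j\|\Theta_j-e_j/\sigma_j^2\|\le C\rho_n$. Combining this with (8), (A.6), and (A.7),

$$\max_j\Big|\,\|\tilde\Theta_j-\Theta_j\|-\|\nu_j\|/\tilde\tau_j^2\,\Big|=O_p(\rho_n). \tag{A.8}$$

Together with (7) and the bounds on $\tilde\tau_j^2$, this proves (ii).

For (i), it remains to check that $\nu_j=0$. The vector $(Y_{-j}P_j)^+y_j$ is the shortest $\alpha$ in the range of $\hat B_j$ with $Y_{-j}\alpha=H_jy_j$. The vector $\tilde\alpha_j$ is the solution $\alpha=\hat B_jb$ of the same equation with the shortest $b$. Under the first condition in (i), $\|\hat B_jb\|$ is proportional to $\|b\|$, so the two coincide. Under the second, the equation has only one solution in that range. **Q.E.D.**

## APPENDIX B: THE CONDITION ON $\hat B_j$

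**Proof of Proposition 1.** (i). For a unit vector $v$, the variable $Z:=U_{-jt}'v$ is centered, with $EZ^2\ge c$ and $EZ^4\le C$. By the Cauchy–Schwarz inequality, there is a constant $\kappa>0$ such that, for all real $m$,

$$P(m+Z\ne0)\ge\frac{(E(m+Z)^2)^2}{E(m+Z)^4}\ge\frac{(m^2+c)^2}{8(m^4+C)}\ge\kappa.$$

Conditioning on $f_t$ gives $P(Y_{-jt}'v\ne0)\ge\kappa$.

Reveal the rows of $Y_{-j}$ one at a time. While the revealed part of $Y_{-j}\hat B_j$ has rank below $\operatorname{rank}(\hat B_j)$, some unit $v$ in the range of $\hat B_j$ is orthogonal to all revealed rows. The next row then raises the rank with conditional probability at least $\kappa$. So $\hat r_j$ stochastically dominates $\min(\operatorname{rank}(\hat B_j),N)$, where $N\sim\operatorname{Binomial}(n,\kappa)$.

Hoeffding's bound $P(N\le\kappa n/2)\le e^{-\kappa^2n/2}$ and $\log p=o(n)$ show that, wpa1, $\hat r_j\ge\min(\operatorname{rank}(\hat B_j),\kappa n/2)$ for all $j$. By (A.5), $\bar r<\kappa n/2$ wpa1. Hence $\hat r_j=\operatorname{rank}(\hat B_j)$ for all $j$ wpa1.

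(ii). Take $K=1$, $p=n+2$, and $a_j=(n+1)^{-1/4}$, with all $f_t$ and $u_{jt}$ independent standard normal. Then

$$r_n=\delta_n=d_{2n}=1,\qquad\bar\xi=\sqrt{n+1},\qquad d_{1n}:=\max_j\|A_{-j}\|=(n+1)^{1/4}.$$

The loadings are bounded, $d_{1n}\to\infty$, and $d_{1n}/\sqrt p\to0$. Assumptions 1–4 and 5(i)–(ii) of CCSD therefore hold.

The matrix $Y_{-j}$ is $n\times(n+1)$, so it has a unit null vector $w_j$. Let $\ell_j$ be its largest singular value, with unit singular vectors satisfying $Y_{-j}v_j=\ell_jz_j$. Choose these vectors as measurable functions of $Y_{-j}$, and set

$$\hat B_j:=[\,v_j+n\ell_jw_j,\ \ w_j\,].$$

Then $P_j=v_jv_j'+w_jw_j'$, $\hat r_j=1$, and $\hat\eta_j=\ell_j^2/n$. By eigenvalue interlacing, for all $j$ and $k$,

$$\|Y_{-j}(I-P_j)\|^2=\lambda_2(Y_{-j}'Y_{-j})\le\lambda_2(Y'Y)\le\ell_k^2,$$

so $\bar\Psi\le\bar\eta$. Also $\bar\eta\ge\min(\|y_1\|^2,\|y_2\|^2)/n$, which tends to one in probability. Hence $r_{w1}=r_{w2}=O_p(n^{-1/4})$, and Assumption 5(iii) of CCSD holds as well.

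Finally, $Y_{-j}\hat B_j=[\ell_jz_j,\ 0]$, so

$$\tilde\alpha_j=(v_j+n\ell_jw_j)\,z_j'y_j/\ell_j,\qquad\nu_j=n(z_j'y_j)w_j.$$

Given $(F,U_{-1})$, the variable $z_1'y_1$ is normal with variance one. Thus $P(\|\nu_1\|\le\sqrt n)\le n^{-1/2}$, and (A.8) shows that $\|\tilde\Theta_1-\Theta_1\|\to\infty$ in probability. **Q.E.D.**

## REFERENCES

BING, X., F. BUNEA, S. STRIMAS-MACKEY, AND M. WEGKAMP (2021): "Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond," *Journal of Machine Learning Research*, 22, 1–50.

CANER, M., A. CAPPONI, M. DANIELE, AND M. STOJNIC (2026): "A Non-Asymptotic Class of Dense Precision Matrix Estimators: Complexity, Signal, and Double Descent," arXiv:2507.04663, version dated September 29, 2026.

CANER, M., A. CAPPONI, M. STOJNIC, AND H. DINH (n.d.): "General Linear Class of High Dimensional Estimators for Precision Matrix Estimation," manuscript.

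GUTTMAN, L. (1940): "Multiple rectilinear prediction and the resolution into components," *Psychometrika*, 5, 75–99.

GUTTMAN, L. (1953): "Image theory for the structure of quantitative variates," *Psychometrika*, 18, 277–296.

HSU, D., S. M. KAKADE, AND T. ZHANG (2012): "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, 17 (52), 1–6.

WALDORP, L. AND M. MARSMAN (2020): "Relations between networks, regression, partial correlation, and latent variable model," arXiv:2007.10656.
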